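# Exact Confidence Intervals for Polynomial Functionals and Online Inference of Constrained Stochastic Optimization in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scaling gives pivotal online inference for equality-constrained stochastic optimization, except in directions normal to the constraints. For curved constraints these directions are unknown, and they contain the general problem of inference on a function whose gradient may vanish. Available uniformly valid intervals for that problem are conservative, and recent work concludes that exact ones do not exist. We construct them. For every polynomial function of a Gaussian mean with arbitrary unknown covariance, we give a randomized interval whose two error probabilities equal $p/2$ at every parameter value. The number of observations required does not depend on the dimension. The expected length is at most $1+\epsilon$ times the oracle length plus a curvature term, whose order cannot be improved for any quadratic function. We also obtain exact joint regions for polynomial maps. Applied to stochastic sequential quadratic programming, the construction gives online intervals whose coverage converges to the nominal level uniformly over all directions. Their length is nearly that of the oracle in regular directions and of order $1/t$ in normal directions.

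## 1 Introduction

We study inference on a regular primal-dual solution $s^\star=(x^\star,\lambda^\star)$ of

$$\min_{x\in\mathbb R^d}\ \mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$ and the samples arrive one at a time. Du, Zhu, Wu and Na (2025) solve (1) by Adaptive Inexact Stochastic Sequential Quadratic Programming (AI-SSQP; Na and Mahoney, 2025). They studentize the average $\bar s_t$ of the iterates by $V_t=t^{-2}\sum_{i\le t}i^2(\bar s_i-\bar s_t)(\bar s_i-\bar s_t)^\top$ and prove

$$\frac{\sqrt t\,w^\top(\bar s_t-s^\star)}{\sqrt{w^\top V_tw}}\ \xrightarrow{d}\ \frac{W(1)}{\{\int_0^1(W(r)-rW(1))^2dr\}^{1/2}}\tag{2}$$

for a Brownian motion $W$. Coverage therefore tends to the nominal level without a consistent covariance estimate. The result excludes the normal directions $w\in\mathrm{Range}(G^{\star\top})\times\{0\}$, where $G^\star=\nabla c(x^\star)$.

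For linear constraints the exclusion is harmless. For curved constraints it depends on the unknown solution, so a user cannot tell whether a given $w$ is excluded or nearly so. On the feasible set, $w^\top s$ is a nonlinear function whose gradient vanishes precisely when $w$ is normal. Conversely, any smooth function $h(\theta)$ becomes a coordinate once the constraint $y=h(\theta)$ is added. The excluded case is thus the general failure of the delta method, familiar from products of coefficients and squared distances.

The sketching solver inside AI-SSQP suggests a remedy. Its randomness can leak into the normal directions, and when it does, (2) holds there too. The interval then has length of order $t^{-1/2}$, although the intrinsic uncertainty has order $t^{-1}$. This raises a question: can a much smaller randomization restore exact coverage while keeping the right length?

The current literature points to a negative answer. Bei and Navjeevan (2026) reduce the problem to inference on a quadratic form of a Gaussian mean. They conclude that quantile-unbiased estimators, and intervals with asymptotically exact coverage, do not exist near a degenerate point. Their formal theorem assumes that the error densities at the quantile are bounded below over the whole, unbounded, local parameter space. We show that the conclusion is reversed without this proviso. Our estimators do not satisfy it, for the natural reason that their spread grows with the gradient of the functional.

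There are four main results.

**(i)** Every polynomial function of a Gaussian mean has exactly quantile-unbiased lower and upper confidence bounds, for every mean and every unknown covariance (Theorem 3.2). The tuning constants depend only on the degree, the level and a length tolerance.

**(ii)** The leading term of the expected length is arbitrarily close to the oracle length. For every quadratic function and in every dimension, the full length is within a constant factor of that of any valid interval, including conservative intervals that know the covariance (Proposition 3.4).

**(iii)** Every polynomial map has an exact joint confidence region, whatever the rank of its Jacobian (Theorem 3.3).

**(iv)** For AI-SSQP, coverage converges to the nominal level uniformly over all directions, and over compact classes of smooth functionals (Theorem 4.1). By contrast, the limiting coverage of (2) in a normal direction can be zero (Proposition 2.2).

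**Related work on random scaling and degenerate functionals.** Random scaling goes back to Kiefer, Vogelsang and Bunzel (2000) and was brought to stochastic gradient descent by Lee et al. (2022). Recent extensions treat accelerated sketching (Du, Rebrova, Dereziński and Na, 2026) and Riemannian gradient paths (Chang, Hu and Liu, 2026). The latter work explicitly leaves out functionals with zero derivative. We use the orthogonal-series form of self-normalization (Phillips, 2005; Müller, 2007).

Wald statistics at singular points have nonstandard limits and can diverge (Drton and Xiao, 2016; Dufour, Renault and Zinde-Walsh, 2025). Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) give uniformly valid procedures, which are conservative in general. Tests with constant size are known for the single hypothesis $\theta_1\theta_2=0$ with identity covariance (van Garderen and van Giersbergen, 2020; Miles and Chambaz, 2021).

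The closest method is that of Wijsman (1958), developed further by Linnik (1968). It obtains tests of constant size by applying to an auxiliary function a differential operator that multiplies expectations by the polynomial under test. Hoeffding (1977) studies a related leave-one-out identity. We borrow this principle, the imaginary noise of Stefanski (1989), and the integral solution of Stein's equation (Stein, 1972; Barbour, 1990). The new step is a choice of auxiliary function that makes the test close to the optimal one and monotone in the hypothesized value, uniformly over polynomials, dimensions and covariances.

### 1.1 Organization and notation

Section 2 examines AI-SSQP in normal directions. Section 3 constructs the exact procedures in the Gaussian model, and Section 4 applies them online. Proofs are in the appendices.

We write $\langle v\rangle=(1+\|v\|^2)^{1/2}$ and $z_p=\Phi^{-1}(1-p/2)$, where $\Phi$ is the standard normal distribution function. The $j$th derivative $D^jh$ is a $j$-linear form with the Hilbert–Schmidt norm, and $\|D^jh\|_E$ is the norm of its restriction to a subspace $E$. For a complex vector $e$, put $\bar D_e=2\sum_l\bar e_l\,\partial/\partial\bar a_l$. For functions on $\mathbb R^k$, put

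$$\|\phi\|_{(b)}=\sup_v\big\{\langle v\rangle^b\|\phi(v)\|+\langle v\rangle^{b+1}\|D\phi(v)\|\big\}.$$

## 2 AI-SSQP and Its Normal Directions

At $s_t=(x_t,\lambda_t)$, AI-SSQP draws a sample $\xi_t$ and forms the Newton system

$$\begin{pmatrix}B_t&G_t^\top\\G_t&0\end{pmatrix}\Delta s_t=-\begin{pmatrix}\nabla F(x_t;\xi_t)+G_t^\top\lambda_t\\c(x_t)\end{pmatrix}.$$

Here $G_t=\nabla c(x_t)$, and $B_t$ is a regularized average of sampled Lagrangian Hessians. The system is solved exactly or by sketching. The method then takes a step of size close to $\beta_t=c_\beta(t+1)^{-\beta}$, with $\beta\in(1/2,1)$. We use only the following property of its iterates.

**Assumption 2.1.** The matrix $G^\star$ has full row rank, and

$$t^{-1/2}\sum_{i<\lfloor rt\rfloor}(s_i-s^\star)\Longrightarrow\bar\Xi^{1/2}W(r),\qquad r\in[0,1],$$

where $\mathrm{Range}(\bar\Xi)$ contains $\mathcal T=\mathrm{Ker}(G^\star)\times\mathbb R^m$.

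Du et al. (2025, Section 4 and Appendix B) establish this under the hypotheses they use for (2). These include $2+\delta$ gradient moments and $\mathrm{cov}(\nabla F(x^\star;\xi))\succ0$. With the exact solver, $\bar\Xi$ is the efficient covariance $\Xi^\star$. For functionals of $x$ alone, $\lambda$ may be deleted from the assumption and from everything below.

The next example satisfies this primal version of the assumption.

**Proposition 2.2.** Write $x=(u,y)$. Let $F(x;\xi)=(u-\xi)^2/2$ with $\xi$ uniform on $\{\pm1\}$, and let $c(x)=y-u^2$. Run AI-SSQP with the exact solver, stepsize $(t+1)^{-\beta}$, $s_0=0$ and $B_0=\mathrm{diag}(1,0)$. For the coordinate $y$, the statistic in (2) converges in probability to

$$-\Big\{\frac{3(3-\beta)(3-2\beta)}{2\beta^2}\Big\}^{1/2}.$$

At $\beta=0.501$, the value in the experiments of Du et al. (2025), the limit is about $-5.46$. The two-sided critical values for (2) are $5.323$ at 90% and $6.747$ at 95%. The 90% interval therefore has limiting coverage zero, and the 95% interval has limiting coverage one.

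## 3 Exact Inference in the Gaussian Model

We observe independent variables

$$X\sim\mathcal N(\theta,\Sigma),\qquad\eta_1,\dots,\eta_{2K+1}\sim\mathcal N(0,\Sigma),\qquad U\sim\mathrm{Uniform}(0,1).\tag{3}$$

Both $\theta\in\mathbb R^N$ and $\Sigma\succeq0$ are unknown. The mean and orthogonal contrasts of an i.i.d. normal sample of size $2K+2$ provide such $X$ and $\eta_j$. The target is $h(\theta)$, where $h:\mathbb R^N\to\mathbb R^k$ is a polynomial map of degree at most $n$.

### 3.1 Construction and preliminary results

**• Step 1: Restrict $h$ to a random complex subspace.** Put $\zeta=X+i\eta_1$ and $\gamma_l=(\eta_{2l}+i\eta_{2l+1})/\sqrt2$. Define

$$H(a)=h\Big(\zeta+K^{-1/2}\sum_{l=1}^Ka_l\gamma_l\Big),\qquad a\in\mathbb C^K.$$

The procedure uses $X$ and the $\eta_j$ only through this polynomial in $K$ variables. No $N\times N$ covariance matrix is formed.

**• Step 2: Form a scale from derivatives of all orders.** For a complex subspace $E\subseteq\mathbb C^K$, define the real symmetric matrix $\Gamma_j^E(a)$ by

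$$w^\top\Gamma_j^E(a)w=\|D^j(w^\top H)(a)\|_E^2,\qquad w\in\mathbb R^k.$$

Fix $R\ge1$ and a deterministic matrix $M_0\succeq0$. Set

$$\vartheta_E(a)=\Big(\mathrm{Re}\,H(a),\ \ M_0+\sum_{j=1}^nR^{2j-2}\Gamma_j^E(a),\ \ \Gamma_1^E(a)\Big),\qquad(\hat\mu,\hat M,\hat V)=\vartheta_{\mathbb C^K}(0).$$

Thus $\hat\mu$ estimates $h(\theta)$ and $\hat V$ is a delta-method variance estimate. The scale $\hat M$ remains positive when the gradient vanishes. We impose one condition:

$$\text{no nonzero }w\in\mathrm{Ker}(M_0)\text{ makes }w^\top h\text{ constant on }\theta+\mathrm{Range}(\Sigma).\tag{4}$$

It is automatic if $M_0\succ0$. For $M_0=0$ and $k=1$, it excludes only the case in which $h(\theta)$ is observed without error.

**• Step 3: Smooth the usual decision rule.** A *profile* is a smooth function $\varphi:\mathbb R^k\to[0,1]$ with $\|D^j\varphi(v)\|\le C_j\langle v\rangle^{-b-j}$ for all $j\ge1$. We allow two cases: $k=1$ and $b=2$, or $\varphi$ radial and $b=1$. For $Z\sim\mathcal N(0,I_k)$, write $\varphi_\Gamma(v)=\mathbb E\varphi(v+\Gamma^{1/2}Z)$. The *level* of $\varphi$ is $\alpha=\varphi_I(0)$.

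Let $y\in\mathbb R^k$ be a candidate value, and let $\vartheta=(\mu,M,V)$ with $0\preceq V\preceq M$ and $M\succ0$. Put $v=M^{-1/2}(y-\mu)$ and $\rho=M^{-1/2}VM^{-1/2}$. Define

$$\Lambda(y;\vartheta)=\varphi_{I-\rho}(v),\qquad Q(y;\vartheta)=M^{-1/2}\int_0^1(\nabla\varphi_{I-r^2\rho})(rv)\,dr.$$

If $\mu$ had law $\mathcal N(y,V)$, with $M$ and $V$ nonrandom, then $\Lambda$ would have mean $\alpha$. For the actual statistics this is only approximately true.

**• Step 4: Remove the remaining error.** Let $e_1,\dots,e_n$ be uniformly random orthogonal vectors of length $\sqrt K$ in $\mathbb C^K$, and let $E$ be their orthogonal complement. With $u(a)=Q(y;\vartheta_E(a))$, define

$$\psi(y)=\alpha+y^\top u(0)-\mathrm{Re}\sum_{j=0}^n\frac{(-1)^j}{j!}\,D^jH(0)[e_1,\dots,e_j]^\top\,\bar D_{e_1}\cdots\bar D_{e_j}u(0),\tag{5}$$

and let $\Psi(y)=\mathbb E_e\psi(y)$. The expectation $\mathbb E_e$ is over $e_1,\dots,e_n$ only.

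The next result says that $\Psi$ has exactly the right mean and is close to $\Lambda$ for every realization of the data.

**Proposition 3.1.** Fix $n$, $k$, a profile $\varphi$ and $\epsilon'>0$. There is $K_0$, and for each $K\ge K_0$ there is $R_0$, such that the following hold for $R\ge R_0$.

(a) For every $H$ and $M_0$ with $\hat M\succ0$, writing $\hat\rho=\hat M^{-1/2}\hat V\hat M^{-1/2}$,

$$\big\|\Psi(\hat\mu+\hat M^{1/2}\,\cdot\,)-\varphi_{I-\hat\rho}\big\|_{(b)}\le\epsilon'.$$

(b) $\Psi(y)$ is continuous in $(H,M_0,y)$ wherever $\hat M\succ0$.

(c) In model (3), condition (4) implies that $\hat M\succ0$ almost surely and $\mathbb E\,\Psi(h(\theta))=\alpha$.

### 3.2 Exact coverage

For $k=1$ and $\alpha\in\{p/2,1-p/2\}$, take

$$\varphi^\alpha(v)=(1-\delta)\Phi\Big(\frac{v+c_\alpha}{\delta}\Big)+\delta\Big(\frac12+\frac v{2\langle v\rangle}+\frac\alpha{8\langle v\rangle^2}\Big).\tag{6}$$

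Here $\delta>0$ is small, and $c_\alpha$ is chosen to make the level equal to $\alpha$. Let $\Psi^\alpha$ be the resulting function, and set

$$T_\alpha=(\Psi^\alpha)^{-1}(U),\qquad\mathcal I=[T_{1-p/2},\,T_{p/2}].$$

Let $\sigma_j^2=\|D^j\tilde h(0)\|^2/j!$, where $\tilde h(z)=h(\theta+\Sigma^{1/2}z)$. Then $\sigma_1$ is the oracle standard error. When $\Sigma\succ0$ is known, $\sum_{j\ge1}\sigma_j^2$ is the variance of the best unbiased estimator of $h(\theta)$.

**Theorem 3.2 (Exact intervals).** For every $n\ge1$, $p\in(0,1)$ and $\epsilon>0$, there are $\delta,K,R,C$, depending only on $(n,p,\epsilon)$, with the following property. Let $N$ be arbitrary, let $h$ be a real polynomial of degree at most $n$, and let $\theta,\Sigma,M_0$ satisfy (4). Then almost surely $T_{1-p/2}<T_{p/2}$ are well defined, and

$$\mathbb P\big(h(\theta)<T_{1-p/2}\big)=\mathbb P\big(h(\theta)>T_{p/2}\big)=p/2.$$

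Moreover, $\mathbb E[\,|\mathcal I|\mid H]\le(2z_p+\epsilon)\hat M^{1/2}$, and

$$\mathbb E|\mathcal I|\le(2z_p+\epsilon)\big(\sigma_1+M_0^{1/2}\big)+C\Big(\sum_{j=2}^n\sigma_j^2\Big)^{1/2}.\tag{7}$$

For example, the theorem gives an exact interval for the product of two normal means with unknown variances and correlation.

For joint inference, let $r_p^2$ be the $1-p$ quantile of $\chi_k^2$.

**Theorem 3.3 (Exact regions).** For every $n,k\ge1$, $p\in(0,1)$ and $\epsilon>0$, there are a radial profile and constants $K,R,C$, depending only on $(n,k,p,\epsilon)$, such that $\mathcal R=\{y:\Psi(y)\ge U\}$ satisfies

$$\mathbb P(h(\theta)\in\mathcal R)=1-p$$

whenever (4) holds. Every $y\in\mathcal R$ obeys $\|\hat M^{-1/2}(y-\hat\mu)\|\le C/U$. If $U\ge\epsilon$ and $\hat V\succeq(1-1/C)\hat M$, this bound improves to $r_p+\epsilon$.

The last condition holds when the linear term of $h$ dominates. The region then lies in a slightly enlarged Wald ellipsoid.

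We next examine the length bound, the randomization, and the restriction to polynomials.

**Proposition 3.4.** Let $\Sigma=I$ be known, and let $\mathcal J$ be any randomized confidence interval based on $X$.

(a) If $h$ has degree at most two and $\mathcal J$ has coverage at least $0.9$ at every mean, then $\mathbb E_\theta|\mathcal J|\ge c(\sigma_1+\sigma_2)$ at every $\theta$, for a universal $c>0$.

(b) If $h(\theta)=\theta_1^2+2\theta_2^2$ on $\mathbb R^2$ and $\mathcal J$ has coverage identically $1-p$, then $x\mapsto\mathbb P(1\in\mathcal J\mid X=x)$ cannot vanish outside a bounded set.

(c) If $h(\theta)=\sin(e^\theta)$ on $\mathbb R$ and $\mathcal J$ has coverage identically $1-p$, then $\mathbb P_\theta(0\in\mathcal J)=1-p$ for all $\theta$.

By (a), the bound (7) with $M_0=0$ has the optimal order for every quadratic. In example (b), no nonrandomized interval whose lower endpoint tends to infinity with $\|X\|$ can be exact. By (c), exactness can force trivial power even for an entire function.

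## 4 Online Statistical Inference

We now obtain the inputs of model (3) from a single run of AI-SSQP. Let $L_0=1,L_1,L_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Define

$$\eta_{t,j}=\frac1t\sum_{i=0}^{t-1}L_j(i/t)(s_i-\bar s_t),\qquad1\le j\le2K+1.$$

We also return the average to the feasible set. Let $c$ be $C^n$ near $x^\star$, with $n\ge2$. Fix $B\in\mathbb R^{d\times m}$ with $G^\star B$ invertible; almost every $B$ qualifies. Near $x^\star$, the equation $c(x+B\nu)=0$ has a unique small solution $\nu(x)$. Put $\pi(x,\lambda)=(x+B\nu(x),\lambda)$. This map is $C^n$, fixes nearby feasible points, and is locally constant along $\mathrm{Range}(B)\times\{0\}$.

**Algorithm 1 (Online inference on $h(s^\star)$).**

1. During the run, maintain the sums $\sum_{i<t}i^js_i$ for $0\le j\le2K+1$.
2. When a report is requested, recover $\bar s_t$ and the $\eta_{t,j}$ from these sums.
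3. Take the degree-$n$ Taylor polynomial of $g=h\circ\pi$ at $\bar s_t$.
4. Apply Section 3 to this polynomial with $X=\bar s_t$, $\eta_j=\eta_{t,j}$, $M_0=t^{-n}I$ and an independent $U$. Return $\mathcal I_t(h)$ or $\mathcal R_t(h)$.

The first step costs $O(K(d+m))$ operations per iteration and the same amount of memory. The functional need not be specified during the run. If $\bar s_t$ lies outside the domain of $g$, an event of vanishing probability, the output is arbitrary.

**Theorem 4.1.** Suppose Assumption 2.1 holds. Let $\mathcal H$ be a compact subset of $C^n(\mathcal B;\mathbb R^k)$, where $\mathcal B$ is a closed ball centered at $s^\star$. Choose the constants as in Theorem 3.3 for regions and as in Theorem 3.2 for intervals.

(a) $\sup_{h\in\mathcal H}\big|\mathbb P(h(s^\star)\in\mathcal R_t(h))-(1-p)\big|\to0$.

(b) For $k=1$, both one-sided error probabilities of $\mathcal I_t(h)$ tend to $p/2$ uniformly over $\mathcal H$. Also, uniformly over $\mathcal H$,

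$$|\mathcal I_t(h)|=O_p\Big(t^{-n/2}+\sum_{j=1}^nt^{-j/2}\|D^jg(s^\star)\|\Big).$$

(c) For $k=1$, the expected length given the iterates is at most $(2z_p+\epsilon)\hat M^{1/2}$. For fixed $h$,

$$t\hat M\xrightarrow{d}\sigma^2\chi^2_{2K}/(2K),\qquad\sigma^2=\nabla g(s^\star)^\top\bar\Xi\,\nabla g(s^\star).$$

Parts (a) and (b) also hold along sequences of data distributions with solutions $s_t^\star\to s^\star$, provided the limit in Assumption 2.1 holds after centering at $s_t^\star$.

Taking $n=2$ requires no smoothness beyond that assumed by Du et al. (2025).

**Corollary 4.2.** Under Assumption 2.1, with $c\in C^2$ and $h(s)=w^\top s$,

$$\sup_{\|w\|=1}\big|\mathbb P(w^\top s^\star\in\mathcal I_t)-(1-p)\big|\to0,\qquad|\mathcal I_t|=O_p\Big(\frac{\|w_{\mathcal T}\|}{\sqrt t}+\frac1t\Big),$$

where $w_{\mathcal T}$ is the orthogonal projection of $w$ onto $\mathcal T$.

This follows because $D\pi(s^\star)$ is a projection onto $\mathcal T$. For the same reason, the exact solver gives $\sigma^2=w^\top\Xi^\star w$, the efficient variance. At the 95% level, the limit of the length bound in (c) has mean at most $3.92+\epsilon$, in units of $\sigma/\sqrt t$. The corresponding figure for (2) is numerically about $5.1$.

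## 5 Conclusion and Future Work

A vanishing gradient does not prevent exact inference. In the Gaussian model, polynomial functionals admit intervals with exact coverage and nearly oracle leading length, in any dimension and with unknown covariance. This extends calibrated online inference for constrained problems to every direction.

The result has three limitations. The constants $K$ and $R$ have not been made explicit and may be large. Evaluating $\Psi$ requires numerical integration over $e_1,\dots,e_n$, which we have not implemented. The guarantee for AI-SSQP is asymptotic in a fixed dimension, since it rests on a functional central limit theorem. Finding practical constants for $n=2$ is the natural next step.

## References

- Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84.
- Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84.
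- Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
- Chang, X., Hu, Q. and Liu, Y. (2026). Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035.
- Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25.
- Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22.
- Du, X., Rebrova, E., Dereziński, M. and Na, S. (2026). Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421.
- Du, X., Zhu, W., Wu, W. B. and Na, S. (2025). Online statistical inference of constrained stochastic optimization via random scaling. arXiv:2505.18327.
- Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2025). Wald tests when restrictions are locally singular. *Ann. Statist.* 53.
- Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5.
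- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer.
- Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. *Econometrica* 68.
- Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI* 36.
- Linnik, Y. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.
- Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.
- Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics* 141.
- Na, S. and Mahoney, M. W. (2025). Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. *J. Mach. Learn. Res.* 26.
- Phillips, P. C. B. (2005). HAC estimation by automated regression. *Econometric Theory* 21.
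- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2.
- van Garderen, K. J. and van Giersbergen, N. (2020). A nearly similar powerful test for mediation. arXiv:2012.11342.
- Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.

## Appendix A. Preparation Lemmas

The first lemma is the source of exactness. It is a complex form of Wijsman's identity, with independent directions in place of the covariance.

**Lemma A.1.** Let $\zeta\in\mathbb C^N$ have independent standard normal real and imaginary parts. Let $\gamma_1,\dots,\gamma_n$ be independent of each other and of $\zeta$, with $\mathbb E\gamma_l\gamma_l^*=I$. Let $h$ be a polynomial of degree at most $n$. If $u$ is smooth, and $u$ and its derivatives grow at most polynomially, then

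$$\mathbb E\sum_{j=0}^n\frac{(-1)^j}{j!}D^jh(\zeta)[\gamma_1,\dots,\gamma_j]\,\bar D_{\gamma_1}\cdots\bar D_{\gamma_j}u(\zeta)=h(0)\,\mathbb Eu(\zeta).$$

*Proof.* Let $A_l=z_l-2\partial/\partial\bar z_l$. Gaussian integration by parts gives $\mathbb E(A_l\phi)(\zeta)=0$ for every $\phi$ in the stated class, and $A_l$ preserves that class. Hence $\mathbb E[h(A_1,\dots,A_N)u](\zeta)=h(0)\mathbb Eu(\zeta)$.

Multiplication by any $z_l$ commutes with every $\partial/\partial\bar z_{l'}$. Taylor's formula therefore gives

$$h(A)=\sum_j\frac{(-1)^j}{j!}D^jh(z)[2\bar\partial,\dots,2\bar\partial].$$

Finally, $\mathbb E[\gamma_l\bar D_{\gamma_l}]=2\bar\partial$, and the $\gamma_l$ are independent. ∎

**Lemma A.2.** For any profile, the following hold.

(a) $\alpha+(y-\mu)^\top Q+\mathrm{Tr}(V\partial_\mu Q)=\Lambda$.

(b) For each $j\ge1$ there are $C,\ell$ with the following property. If $\mu=0$ and $0\preceq V\preceq M\preceq I$ with $M\succ0$, then every order-$j$ partial derivative of $Q$ or $\Lambda$ in $\vartheta$, viewed as a function of $y$, has $\|\cdot\|_{(b)}$ norm at most $C\|M^{-1}\|^\ell$.

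(c) For fixed $y$ and $M\succeq M_0\succ0$, the function $Q$ and its derivatives grow at most polynomially in $\vartheta$.

*Proof.* Let $q(v,\rho)=\int_0^1(\nabla\varphi_{I-r^2\rho})(rv)\,dr$. By the heat equation,

$$\frac d{dr}\varphi_{I-r^2\rho}(rv)=v^\top(\nabla\varphi_{I-r^2\rho})(rv)-r\,\mathrm{Tr}\{\rho\,(\nabla^2\varphi_{I-r^2\rho})(rv)\}.$$

Integration over $[0,1]$ yields

$$v^\top q-\mathrm{Tr}(\rho\,\partial_vq)=\varphi_{I-\rho}(v)-\alpha,\tag{8}$$

which is (a).

Let $\mathcal S_b$ consist of the smooth functions of $(v,\rho)$, $0\preceq\rho\preceq I$, such that $\|\partial_v^j\partial_\rho^l\phi\|\le C_{jl}\langle v\rangle^{-b-j}$ for all $j,l\ge0$. The inequality $\langle v+v'\rangle\le\sqrt2\langle v\rangle\langle v'\rangle$ shows that the derivative bounds for $\varphi$ also hold for $\varphi_\Gamma$, uniformly in $0\preceq\Gamma\preceq I$. Thus

$$\|\partial_v^jq\|\le C_j\int_0^1r^j\langle rv\rangle^{-2-j}dr\le C_j'\langle v\rangle^{-1-j}.$$

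On both $q$ and $\varphi_{I-\rho}$, differentiation in $\rho$ along a matrix $\Delta$ acts as $-\frac12\mathrm{Tr}(\Delta\partial_v^2)$. Consequently,

$$q\in\mathcal S_1,\qquad\partial_vq,\ \partial_\rho q\in\mathcal S_2,\qquad\partial_v\varphi_{I-\rho},\ \partial_\rho\varphi_{I-\rho}\in\mathcal S_{b+1}.$$

A derivative in $\vartheta$ acts on functions of $(v,\rho)$ through the operators $\partial_{v_i}$, $v_{i'}\partial_{v_i}$ and $\partial_\rho$, which preserve each $\mathcal S_b$. Its coefficients depend only on $(M,V)$. These coefficients, the factor $M^{-1/2}$, and all their derivatives are bounded by constants times powers of $\|M\|+\|M^{-1}\|$. This proves (c).

It also shows that every derivative of positive order of $\Lambda$ is a combination, with such coefficients, of functions in $\mathcal S_b$. The same holds for $Q$ when $b=1$. When $b=2$ and $k=1$, the only first derivative still to check is

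$$\partial_MQ=-M^{-3/2}\big\{\tfrac12(q+v\,\partial_vq)+\rho\,\partial_\rho q\big\}.$$

Differentiating (8) gives $q+v\,\partial_vq=\varphi_{1-\rho}'+\rho\,\partial_v^2q\in\mathcal S_2$, so the claim holds in this case too. Part (b) follows because $\|v\|\ge\|y\|$ when $\mu=0$ and $M\preceq I$. ∎

The last lemma shows that deleting $n$ random directions hardly changes the scale.

**Lemma A.3.** Suppose $\hat M=I$, and write $(\mu,M,V)=\vartheta_E(0)$ for the random subspace $E$ of Step 4. Then

$$0\preceq\hat V-V\preceq I-M,\qquad\mathbb E_e\mathrm{Tr}(I-M)\le kn^2/K.$$

For each positive integer $\ell$, there are $C,K_0$, depending only on $(n,k,\ell)$, such that $\mathbb E_e\|M^{-1}\|^\ell\le C$ for all $K\ge K_0$.

*Proof.* Restriction decreases Hilbert–Schmidt norms, which gives the matrix inequalities. For a $j$-linear form $T$, the loss $\|T\|^2-\|T\|_E^2$ is at most the sum, over its $j$ arguments, of the squared norm with that argument restricted to $E^\perp$. Each summand has mean $(n/K)\|T\|^2$. This proves the trace bound.

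For the negative moments, generate $E$ as the span of $K-n$ independent standard complex Gaussian vectors. Grouping these vectors shows that $E$ contains $n$ independent uniformly distributed subspaces $E_1,\dots,E_n$ of dimension $K'=\lfloor(K-n)/n\rfloor$. Hence $\|T\|_E$ is at least the norm of $T$ restricted to $E_1\times\dots\times E_j$.

Restricting one argument of a fixed nonzero form to $E_i$ multiplies its squared norm by $\mathrm{Tr}(AP_{E_i})$, for some fixed $A\succeq0$ of trace one. This is a convex combination of $\mathrm{Beta}(K',K-K')$ variables. By Jensen's inequality, its moment of order $-\ell$ is at most

$$\prod_{l=1}^\ell\frac{K-l}{K'-l}\le(2n)^\ell$$

for large $K$. Restricting successively and using independence gives $\mathbb E(\|T\|_E^2/\|T\|^2)^{-\ell}\le(2n)^{n\ell}$.

For a real unit vector $w$, the number $w^\top Mw$ is a convex combination of $1$ and such ratios. Thus $\mathbb E_e(w^\top Mw)^{-\ell}\le(2n)^{n\ell}$.

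If $\varsigma\in(0,1]$ is at least the smallest eigenvalue of $M$, then $w^\top Mw\le4\varsigma$ for unit $w$ within distance $\sqrt\varsigma$ of the corresponding eigenvector. These vectors have spherical measure at least $c_k\varsigma^k$. Therefore $\|M^{-1}\|^\ell\le C\int(w^\top Mw)^{-\ell-k}dw$, with both sides infinite if $M$ is singular. Taking expectations completes the proof. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Proposition 2.2

By induction, $\lambda_t=0$ and $B_t=\mathrm{diag}(1,0)$. The iteration becomes

$$u_{t+1}=(1-\beta_t)u_t+\beta_t\xi_t,\qquad y_{t+1}=(1-\beta_t)y_t+\beta_t(2u_t\xi_t-u_t^2).$$

In particular,

$$u_{t+1}^2=(1-\beta_t)^2u_t^2+\beta_t^2+2\beta_t(1-\beta_t)u_t\xi_t.$$

Chung's (1954) lemma states that $a_{t+1}=\{1-(c_1+o(1))\beta_t\}a_t+(c_2+o(1))\beta_t^2$, with $c_1,c_2>0$, implies $a_t/\beta_t\to c_2/c_1$. It gives $\mathbb Eu_t^2\sim\beta_t/2$ and $\mathbb Ey_t\sim-\beta_t/2$.

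Let $Y_t=\sum_{i<t}y_i$. The sums $\beta_i\sum_{l=i}^t\prod_{j=i+1}^l(1-\beta_j)$ are uniformly bounded (Polyak and Juditsky, 1992, Lemma 1). Unrolling the centered recursions for $y_t$ and $u_t^2$ therefore expresses $Y_t-\mathbb EY_t$ as $\sum_{i<t}b_{i,t}u_i\xi_i$, with bounded deterministic $b_{i,t}$. Its variance is $O(t^{1-\beta})$. Hence $Y_t/t^{1-\beta}\to-1/\{2(1-\beta)\}$ in $L^2$.

The statistic equals $Y_t/\{t^{-1}\sum_{i\le t}(Y_i-iY_t/t)^2\}^{1/2}$. It therefore converges in probability to $-\{\int_0^1(r^{1-\beta}-r)^2dr\}^{-1/2}$. The integral is $2\beta^2/\{3(3-\beta)(3-2\beta)\}$. ∎

### B.2 Proof of Proposition 3.1

We first record an equivariance. Replace $(H,M_0,y)$ by $(AH+y_0,\,AM_0A^\top,\,Ay+y_0)$, where $y_0$ is real and $A$ is real and invertible, with $A>0$ if $k=1$. This rotates $(v,\rho)$ by an orthogonal matrix, which is the identity if $k=1$. Thus $\Lambda$ is unchanged, $Q$ is multiplied by $A^{-\top}$, and $\psi$ is unchanged.

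**• Proof of (a).** By equivariance, assume $\hat\mu=0$ and $\hat M=I$. Constants $C$ depend only on $(n,k,\varphi)$. Constants $C_K$ may also depend on $K$, but not on $R$, $H$ or $M_0$.

The normalization gives $\|D^jH_i(0)\|\le R^{1-j}$ for each component $H_i$ and each $j\ge1$. Put $\omega=DH(0)[e_1]\in\mathbb C^k$. Because $H$ is holomorphic, the following hold at $a=0$:

- $\bar D_{e_1}\mathrm{Re}\,H=\bar\omega$, and each $\bar D_{e_l}\mathrm{Re}\,H$ is bounded by $C_K$.
- Derivatives of $H$ and $\mathrm{Re}\,H$ of order at least two along the $e_l$ are bounded by $C_K/R$.
- Applying $l\ge1$ of the operators $\bar D$ to $R^{2j-2}\Gamma_j^E$ pairs $D^jH$ with $D^{j+l}H$. The result is bounded by $C_KR^{2j-2}R^{1-j}R^{1-j-l}\le C_K/R$.

Write $\vartheta=\vartheta_E(0)=(0,M,V)$ and $\hat\vartheta=(0,I,\hat V)$. The chain rule in (5) gives

$$\psi(y)=\alpha+y^\top Q(y;\vartheta)+\mathrm{Tr}\{\mathrm{Re}(\omega\omega^*)\,\partial_\mu Q(y;\vartheta)\}+\mathcal E(y).$$

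Every term of $\mathcal E$ is a derivative of $Q$ in $\vartheta$, of order between $1$ and $n$, times a coefficient bounded by $C_K/R$. Put $\Delta=\mathrm{Re}(\omega\omega^*)-V$. By Lemma A.2, for a fixed integer $\ell$,

$$\psi=\Lambda(\cdot;\vartheta)+\mathrm{Tr}\{\Delta\,\partial_\mu Q(\cdot;\vartheta)\}+\mathcal E,\qquad\|\mathcal E\|_{(b)}\le C_KR^{-1}\|M^{-1}\|^\ell.\tag{9}$$

We have $\mathbb E_e\mathrm{Re}(\omega\omega^*)=\hat V$ and $\mathbb E_eV=(1-n/K)\hat V$, so $\mathbb E_e\Delta=(n/K)\hat V$. Each $|\omega_i|^2$ has the law of $\hat V_{ii}K\cdot\mathrm{Beta}(1,K-1)$. Hence $\mathbb E_e\|\Delta\|^4\le C$.

The segment from $\vartheta$ to $\hat\vartheta$ stays in the domain of Lemma A.2(b), and its second component dominates $M$. By Lemma A.3 its length is at most $C\|I-M\|$. Enlarging $\ell$ if necessary,

$$\|\Lambda(\cdot;\vartheta)-\Lambda(\cdot;\hat\vartheta)\|_{(b)}+\|\partial_\mu Q(\cdot;\vartheta)-\partial_\mu Q(\cdot;\hat\vartheta)\|_{(b)}\le C\|M^{-1}\|^\ell\|I-M\|.$$

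Average (9) over the $e_l$. Since $\|I-M\|^2\le\mathrm{Tr}(I-M)$, Hölder's inequality and Lemma A.3 give, for large $K$,

$$\begin{aligned}\|\Psi-\Lambda(\cdot;\hat\vartheta)\|_{(b)}&\le C\,\mathbb E_e\big[(1+\|\Delta\|)\|M^{-1}\|^\ell\|I-M\|\big]+C\|\mathbb E_e\Delta\|+C_K/R\\&\le CK^{-1/2}+C_K/R.\end{aligned}$$

Choose $K$ first and then $R$. This proves (a).

**• Proof of (b).** Equation (9) and Lemma A.3 also give

$$\mathbb E_e\psi(y)^2\le C_K\tag{10}$$

uniformly over all $(H,M_0,y)$ with $\hat M\succ0$. At any such point, $M\succ0$ for almost every choice of the $e_l$, and $\psi$ is then continuous at that point. The bound (10) supplies uniform integrability, so $\Psi$ is continuous.

**• Proof of (c).** Replacing $h$ by $h(\theta+\Sigma^{1/2}\,\cdot\,)$ reduces the problem to $\theta=0$ and $\Sigma=I$, without changing the law of $H$.

Suppose first that $M_0\succ0$. Fix $e_1,\dots,e_n$, and complete them to orthogonal vectors $e_1,\dots,e_K$ of length $\sqrt K$. By unitary invariance, the vectors $\gamma_l'=K^{-1/2}\sum_j(e_l)_j\gamma_j$ have the same joint law as the $\gamma_l$ and are independent of $\zeta$.

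We can write $u(a)=\tilde u(\zeta+K^{-1/2}\sum_ja_j\gamma_j)$, where the function $\tilde u$ depends on the data only through $\gamma_{n+1}',\dots,\gamma_K'$. It has the growth required in Lemma A.1, by Lemma A.2(c). Differentiation along $e_l$ in the variable $a$ is differentiation along $\gamma_l'$ in the original variable.

Apply Lemma A.1 to each component of $h$, conditionally on $\gamma_{n+1}',\dots,\gamma_K'$. The conditional mean of $\psi(y)$ is

$$\alpha+\{y-h(0)\}^\top\,\mathbb E[\tilde u(\zeta)\mid\gamma_{n+1}',\dots,\gamma_K'].$$

At $y=h(0)$ this equals $\alpha$. Fubini's theorem, justified by (10), gives $\mathbb E\Psi(h(0))=\alpha$.

Now let $M_0$ be arbitrary, and take $K\ge k$. If $w^\top\hat Mw=0$, then $w\in\mathrm{Ker}(M_0)$ and

$$w^\top\{h(\zeta+\gamma_l)-h(\zeta)\}=0,\qquad1\le l\le K.$$

By (4), each successive equation almost surely lowers the dimension of the remaining space of such $w$, until that space is zero. Indeed, a nonzero polynomial vanishes at a nondegenerate Gaussian point with probability zero. Hence $\hat M\succ0$ almost surely.

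Apply the first case to $M_0+\varsigma I$ and let $\varsigma\downarrow0$. Part (a) bounds $|\Psi|$ by $1+\epsilon'$. Part (b) and bounded convergence finish the proof. ∎

### B.3 Proof of Theorem 3.2

The last bracket in (6) increases from $0$ to $1$, with derivative at least $\frac14\langle v\rangle^{-3}$. Thus $\varphi^\alpha$ is a distribution function and a profile with $b=2$. For $\delta<p/2$ the constant $c_\alpha$ exists, and $c_\alpha\to\Phi^{-1}(\alpha)$ as $\delta\to0$. For small $\delta$, it follows that

$$(\varphi^\alpha)'\ge\frac\delta4\langle v\rangle^{-3},\qquad\varphi^{1-p/2}-\varphi^{p/2}\ge\frac{\delta(1-p)}8\langle v\rangle^{-2},\qquad\int(\varphi^{1-p/2}-\varphi^{p/2})\le2z_p+\frac\epsilon2.$$

Gaussian smoothing with variance at most one preserves the two lower bounds up to a fixed factor. It leaves the integral unchanged.

Apply Proposition 3.1 to both profiles with a sufficiently small $\epsilon'$. By part (a), each $\Psi^\alpha$ is a continuous, strictly increasing distribution function, and $\Psi^{1-p/2}>\Psi^{p/2}$ everywhere. The endpoints are therefore finite and ordered. By part (c),

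$$\mathbb P(T_\alpha\le h(\theta))=\mathbb E\,\Psi^\alpha(h(\theta))=\alpha.$$

Ties have probability zero, so both error probabilities equal $p/2$. If also $2\pi\epsilon'\le\epsilon/2$, then

$$\mathbb E[\,|\mathcal I|\mid H]=\int(\Psi^{1-p/2}-\Psi^{p/2})\,dy\le(2z_p+\epsilon)\hat M^{1/2}.$$

It remains to bound $\mathbb E\hat M^{1/2}$. Take $\theta=0$ and $\Sigma=I$ as before. The quantity $\mathsf n(H)=\{\sum_{j\ge1}R^{2j-2}\|D^jH(0)\|^2\}^{1/2}$ is a seminorm, and $\hat M^{1/2}\le M_0^{1/2}+\mathsf n(H)$. Split $h$ into its affine part and its terms of degree at least two, and write $H=H_{\rm aff}+H_{\rm rem}$ accordingly. Then $\mathbb E\,\mathsf n(H_{\rm aff})^2=\sigma_1^2$.

By equivalence of norms on polynomials in $K$ variables, $\mathsf n(H_{\rm rem})^2$ is at most $C(n,K,R)$ times the average of $|H_{\rm rem}(a)|^2$ over $\|a\|=\sqrt K$. For each such $a$, the argument of $h$ is a circular complex Gaussian vector with covariance $3I$. Orthogonality of monomials gives $\mathbb E|H_{\rm rem}(a)|^2=\sum_{j\ge2}3^j\sigma_j^2$. This proves (7). ∎

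### B.4 Proof of Theorem 3.3

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Take

$$\varphi(v)=(1-2\delta)\,\chi\big((\|v\|-c_\delta)/\delta\big)+\delta\langle v\rangle^{-1}.$$

For small $\delta$, some $c_\delta>0$ gives level $1-p$, and $c_\delta\to r_p$ as $\delta\to0$. Fix $\delta<\epsilon/3$ with $c_\delta+\delta\le r_p+\epsilon$. Uniformly in $0\preceq\Gamma\preceq I$,

$$c\langle v\rangle^{-1}\le\varphi_\Gamma(v)\le\min\{1-\delta,\ C\langle v\rangle^{-1}\}$$

for some $c,C>0$.

Take $\epsilon'\le\min(c,\delta)$ in Proposition 3.1. Then $0\le\Psi\le1$, so the coverage is $\mathbb E\Psi(h(\theta))=1-p$. The bound $\Psi\le(C+\epsilon')\langle v\rangle^{-1}$ gives the first radius.

If $\hat\rho$ is sufficiently close to $I$, then $\sup|\varphi_{I-\hat\rho}-\varphi|\le\delta$. In that case $\Psi\le3\delta<\epsilon$ whenever $\|v\|>r_p+\epsilon$, which gives the second radius. ∎

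### B.5 Proof of Proposition 3.4

**• Proof of (a).** We use the standard two-point and random-sign arguments (see Ingster and Suslina, 2003). After translating and rotating, assume $\theta=0$ and $h(x)=b^\top x+\sum_ja_jx_j^2$. Then $\sigma_1=\|b\|$ and $\sigma_2=\sqrt2\|a\|$.

If $b\ne0$, one of the means $\theta'=\pm b/(2\|b\|)$ has $|h(\theta')|\ge\|b\|/2$. Its law is within $0.2$ of $\mathbb P_0$ in total variation. Under $\mathbb P_0$, the interval therefore contains both $0$ and $h(\theta')$ with probability at least $0.6$.

If $a\ne0$, change the sign of $h$ if necessary so that the positive part $a^+$ has norm at least $\|a\|/\sqrt2$. Draw $\theta_j'=\pm\{a_j^+/(2\|a^+\|)\}^{1/2}$ with independent fair signs. The resulting mixture has $\chi^2$ divergence

$$\prod_j\cosh(\theta_j'^2)-1\le e^{1/8}-1$$

from $\mathbb P_0$, so its total variation distance is below $0.2$. By symmetry, $h(\theta')\ge\|a^+\|/2$ with probability at least $1/2$. Hence

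$$\mathbb P_0(|\mathcal J|\ge\|a^+\|/2)\ge0.45-0.2-0.1=0.15.$$

The two bounds prove (a).

**• Proof of (b).** Let $A(x)=\mathbb P(1\in\mathcal J\mid X=x)$, and suppose it has bounded support. Then $\mathbb E_\theta A(X)=e^{-\theta^\top\theta/2}L(\theta)$, where $L$ is entire and $|L(\theta)|\le e^{C\|\theta\|}$ on $\mathbb C^2$. Along $\theta(z)=(\cos z,\sin z/\sqrt2)$, exact coverage gives

$$L(\theta(z))=(1-p)\,e^{\theta(z)^\top\theta(z)/2}$$

for real $z$, and hence for complex $z$. At $z=ir$, the right side is at least $(1-p)e^{\cosh^2(r)/4}$. The left side has modulus at most $e^{2C\cosh r}$. This is impossible for large $r$.

**• Proof of (c).** The function $\mathbb P_\theta(0\in\mathcal J)-(1-p)$ extends to an entire function bounded by $2e^{|\theta|^2/2}$. It vanishes at $\log(j\pi)$ for every $j\ge1$. By Jensen's formula, a nonzero entire function with this growth has $O(r^2)$ zeros in the disc of radius $r$. The function is therefore identically zero. ∎

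### B.6 Proof of Theorem 4.1

We allow moving solutions $s_t^\star$ throughout. Since $t^{-1}\sum_{i<t}L_j(i/t)=O(1/t)$ for $j\ge1$, summation by parts and Assumption 2.1 give

$$\sqrt t\,(\bar s_t-s_t^\star,\eta_{t,1},\dots,\eta_{t,2K+1})\xrightarrow{d}\Big(\bar\Xi^{1/2}\int_0^1L_j\,dW\Big)_{j=0}^{2K+1}.\tag{11}$$

By orthonormality, the limit vectors are independent with law $\mathcal N(0,\bar\Xi)$.

**• Proof of (a) and (b).** It suffices to treat an arbitrary sequence $h_t\in\mathcal H$, and we may pass to subsequences. Put $g_t=h_t\circ\pi$, and note that $g_t(s_t^\star)=h_t(s_t^\star)$. Define a symmetric matrix $\Omega_t$ and a polynomial map $P_t$ by

$$w^\top\Omega_tw=t^{-n}\|w\|^2+\sum_{j=1}^nt^{-j}\|D^j(w^\top g_t)(s_t^\star)\|^2,$$

$$P_t(z)=\Omega_t^{-1/2}\sum_{j=1}^n\frac{t^{-j/2}}{j!}D^jg_t(s_t^\star)[z,\dots,z].$$

The coefficients of $P_t$ and the matrices $t^{-n}\Omega_t^{-1}$ are bounded. Along a subsequence, $P_t\to P$ and $t^{-n}\Omega_t^{-1}\to M_\infty$, where

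$$w^\top M_\infty w+\sum_{j=1}^n\|D^j(w^\top P)(0)\|^2=\|w\|^2.$$

Thus $w^\top P$ is nonconstant for each nonzero $w\in\mathrm{Ker}(M_\infty)$. The map $P$ inherits from $\pi$ invariance along $\mathrm{Range}(B)\times\{0\}$, which is a complement of $\mathcal T$. Hence $w^\top P$ is nonconstant on $\mathcal T\subseteq\mathrm{Range}(\bar\Xi)$. Condition (4) therefore holds for $(h,\theta,\Sigma,M_0)=(P,0,\bar\Xi,M_\infty)$.

The derivatives $D^ng_t$ are equicontinuous near $s^\star$. In the variable $z=\sqrt t(s-s_t^\star)$, the Taylor polynomials of $g_t$ at $\bar s_t$ and at $s_t^\star$ consequently differ by $o_p(t^{-n/2})$ in each coefficient. Also $\|\Omega_t^{-1/2}\|\le t^{n/2}$. By (11), the polynomial $\Omega_t^{-1/2}\{H-h_t(s_t^\star)\}$ converges in law to the polynomial of Step 1 for $P$ in model (3), with $\theta=0$ and $\Sigma=\bar\Xi$.

Use the equivariance in Section B.2, the continuity in Proposition 3.1(b), and the bound $0\le\Psi\le1$. They show that $\mathbb E\Psi(h_t(s_t^\star))$ converges to its value in this Gaussian model. By Proposition 3.1(c), that value is $\alpha$. Applying this to the region profile and to each interval profile proves the coverage statements.

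For $k=1$, the same convergence gives $\hat M/\Omega_t=O_p(1)$. The conditional length bound in Section B.3 holds for every $H$, whatever its distribution. Markov's inequality gives $|\mathcal I_t|=O_p(\Omega_t^{1/2})$, which completes (b).

**• Proof of (c).** The length bound is the one just used. For fixed $h$, the floor $t^{-n}$ and the terms of $\hat M$ with $j\ge2$ are $O_p(t^{-2})$. Therefore

$$t\hat M=\frac1{2K}\sum_{j=2}^{2K+1}\big\{\sqrt t\,\nabla g(s^\star)^\top\eta_{t,j}\big\}^2+o_p(1).$$

By (11), this converges in law to $\sigma^2\chi_{2K}^2/(2K)$. ∎
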